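# Solving Gaussian Max-Cut and Nearest Correlation Programs to High Accuracy by Polynomial-filtered Subspace Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial filters can replace the eigenvalue decompositions in first-order matrix optimization, but their convergence theory assumes low-rank iterates, a spectral gap and a good starting subspace. We give an analysis without these assumptions for unit-diagonal semidefinite programs whose data matrix is drawn from the Gaussian orthogonal ensemble. With probability tending to one, a polynomial-filtered proximal method converges linearly from the zero dual vector and halves its error bound in polylogarithmically many iterations. For the Max-Cut relaxation, it finds the optimal matrix to error $\varepsilon$ with $\tilde O(n^{3/5}\log^2(2/\varepsilon))$ matrix-vector products and $\tilde O(n^{13/5}\log^2(2/\varepsilon))$ operations in exact arithmetic. For the nearest correlation problem with Gaussian entries of fixed variance, the exponents are $4/5$ and $14/5$. At inverse-polynomial accuracy, both costs are below that of one classical dense eigenvalue decomposition. At that accuracy, both product counts are optimal up to logarithmic factors among all adaptive randomized algorithms.

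## 1 Introduction

Many algorithms for semidefinite programming (SDP) spend most of their time on eigenvalue decompositions (EVDs). Li, Liu, Wen and Yuan [1] replace the EVD by a Chebyshev-filtered subspace extraction and report large speedups. Their analysis assumes that every iterate involves few eigenvalues, that these are separated from the rest by a uniform gap, and that the current subspace is never nearly orthogonal to the next target. For maximum eigenvalue problems, they test cases with a simple top eigenvalue and note that higher multiplicity is harder.

This leaves open whether filtering provably lowers the complexity of a natural SDP whose rank grows and whose gap closes with the dimension. We answer this question for

$$\max\ \langle W,X\rangle-\frac{\gamma}{2n}\|X\|_F^2\quad\text{s.t.}\quad \operatorname{diag}(X)=\mathbf 1,\ X\succeq0. \tag{1.1}$$

Here $W$ belongs to the Gaussian orthogonal ensemble (GOE). It is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$.

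For $\gamma=0$, (1.1) is the Max-Cut relaxation [2], whose dual is a maximum eigenvalue problem. For $\gamma=\sqrt n/\sigma$, it asks for the correlation matrix nearest to a Gaussian matrix with off-diagonal variance $\sigma^2$ [3]. This is the Gaussian analogue of a benchmark in [1].

### 1.1 Contributions

Let $0\le\gamma\le n^{9/10}$ and $\delta=((1+\gamma)/n)^{2/5}$. The following results hold for GOE data, with probability tending to one.

1. **Linear convergence.** A polynomial-filtered proximal method returns a feasible $\hat X$ with $\|\hat X-X^*\|_F\le\varepsilon$ after $\tilde O(\log(2/\varepsilon))$ iterations (Theorem 3.8). It uses $\tilde O(n\delta\log^2(2/\varepsilon))$ products with $W$ and $\tilde O(n^3\delta\log^2(2/\varepsilon))$ exact arithmetic operations (Theorem 4.1).
2. **A matching lower bound.** Any algorithm that accesses $W$ through matrix-vector products needs $n\delta/\operatorname{polylog}(n)$ of them, already for $\varepsilon=1$ (Theorem 4.2).
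3. **Conditioning of the solution.** The optimizer is unique and satisfies $\|X^*\|_2=\tilde O(n^{3/5})$. Its multipliers all lie within $\tilde O(n^{-1/5})$ of their mean (Theorem 3.6). These bounds replace the assumptions made in [1].

The two main cases are as follows, with logarithms omitted.

| Problem | Block size | Filter degree | Products | Operations |
|---|---|---|---|---|
| Max-Cut relaxation | $n^{2/5}$ | $n^{1/5}$ | $n^{3/5}$ | $n^{13/5}$ |
| Nearest correlation, fixed $\sigma$ | $n^{7/10}$ | $n^{1/10}$ | $n^{4/5}$ | $n^{14/5}$ |

Interior-point methods solve the Max-Cut relaxation with $\tilde O(\sqrt n)$ dense factorizations, or $\tilde O(n^{7/2})$ classical operations. See [4], and [5, 6] for recent general solvers. The low-rank methods of [7, 8, 9] have costs polynomial in $1/\varepsilon$. Linear convergence under strict complementarity is known [11, 12], with instance-dependent constants and an initial phase. Fast convergence is also known for synchronization problems whose relaxation has rank one [13]. We know of no earlier high-accuracy guarantee for Gaussian Max-Cut relaxations that uses $o(n)$ products.

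The leading value of the Gaussian relaxation was found in [14]. Its rank scale $n^{2/5}$ was predicted in [15, 16], and rigorous rank results appear in [17, 18]. We neither use those results nor claim the rank scale as new.

Several ingredients are borrowed. The optimization step is a block spectral bundle step [10, 11]. Unlike the methods of [1], ours filters a fresh Gaussian block, as in [19], and warm-starts a small matrix problem. The continuity argument in Section 3.3 follows the pattern used for local semicircle laws [20]. The lower bound uses the conditioning argument of [25, 26].

### 1.2 Organization

Section 2 describes the method and Section 3 proves its convergence. Section 4 counts operations and proves the lower bound. Section 5 concludes.

### 1.3 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A scalar added to a matrix stands for a multiple of the identity. Let $\mathcal D_n=\{Y\succeq0:\operatorname{tr}Y=1\}$. For $w\in\mathbb R^n$ with mean $\bar w$, put

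$$w^\circ=w-\bar w\mathbf 1,\qquad |w|=\|w\|_2/\sqrt n,\qquad D_w=\operatorname{Diag}(w).$$

The letters $c,C$ denote positive absolute constants, and $n$ is always large. Let $L=(\log n)^{C_0}$, where the absolute constant $C_0$ is chosen last.

We write $a\lesssim b$ if $a\le C(\log n)^Cb$ with $C$ **independent of $C_0$**, and $a=O_*(b)$ if $|a|\lesssim b$. Thus $O_*(L^{-1/2})=o(1)$. The symbol $\tilde O$ may also hide powers of $L$. "With high probability" (w.h.p.) means that the failure probability is smaller than every fixed power of $1/n$.

## 2 Polynomial Filtered Semidefinite Optimization

### 2.1 The Primal and Dual Problems

We use the parameters

$$\kappa=1+\gamma,\quad \delta_0=n^{-2/5},\quad \delta=\kappa^{2/5}\delta_0,$$
$$q=L\delta_0,\quad s=L\sqrt{\delta_0},\quad g=L^3\delta,\quad h=L^4\delta.$$

Note that $n\delta^{5/2}=\kappa$. With $H=2+2\delta_0-W$ and $Y=X/n$, problem (1.1) is equivalent to

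$$v^*=\min\Big\{\langle H,Y\rangle+\tfrac\gamma2\|Y\|_F^2:\ Y\succeq0,\ \operatorname{diag}Y=\mathbf 1/n\Big\}. \tag{2.1}$$

By Slater's condition, a solution $Y^*$ has a multiplier $\xi$ with

$$S:=H+\gamma Y^*-D_\xi\succeq0,\qquad SY^*=0. \tag{2.2}$$

In particular, $\xi_i=n((H+\gamma Y^*)Y^*)_{ii}$. Put $x^*=\xi^\circ$ and

$$\mathcal L(Y,x)=\langle H-D_x,Y\rangle+\tfrac\gamma2\|Y\|_F^2 .$$

For $Y\in\mathcal D_n$, (2.2) gives

$$\mathcal L(Y,x^*)-v^*=\operatorname{Gap}(Y):=\langle S,Y\rangle+\tfrac\gamma2\|Y-Y^*\|_F^2. \tag{2.3}$$

The dual problem maximizes $\min_{Y\in\mathcal D_n}\mathcal L(Y,x)$ over $\bar x=0$. For $\gamma=0$, this amounts to minimizing $\lambda_{\max}(W+D_x)$.

### 2.2 Chebyshev-filtered Subspace Extraction

Let $T_d$ be the Chebyshev polynomial of degree $d$, and let

$$\rho(t)=T_d\Big(\frac{7+2h-2t}{7-2h}\Big).$$

**Lemma 2.1.** Let $h\le1$ and $p\le n$. Suppose $A\preceq7$ has at most $p/2-1$ eigenvalues in $(-\infty,2h]$, and let $P$ be its spectral projector for $(-\infty,h]$. Let $\Omega\in\mathbb R^{n\times p}$ be standard Gaussian, $0<\omega<1/n$ and $d\ge Ch^{-1/2}\log(1/\omega)$. With probability at least $1-\omega$, the matrix $U=\operatorname{orth}(\rho(A)\Omega)$ satisfies $\|(I-UU^T)P\|_2\le\omega$.

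*Proof.* We have $|\rho|\le1$ on $[2h,7]$ and $\rho\ge\frac12e^{cd\sqrt h}$ on $(-\infty,h]$. Let $Q$ contain the eigenvectors with eigenvalues at most $2h$. Since $\mathbb E\|\Omega\|_F\le n$ and $\mathbb E\|(Q^T\Omega)^\dagger\|_F^2\le1$ [19], the product of these two norms is at most $4n/\omega^2$ with probability at least $1-\omega$.

For a unit $v\in\operatorname{Range}(P)$, set $z=(Q^T\Omega)^\dagger Q^T\rho(A)^{-1}v$, with the inverse taken on that range. Then $QQ^T\rho(A)\Omega z=v$. The remaining component of $\rho(A)\Omega z$ has norm at most $8n\omega^{-2}e^{-cd\sqrt h}\le\omega$. ∎

### 2.3 The Filtered Proximal Method

Let $\mathcal B=\{x:\bar x=0,\ \|x\|_\infty\le2s\}$, and define

$$f_x(Y)=\max_{z\in\mathcal B}\Big\{\mathcal L(Y,z)-\tfrac L2|z-x|^2\Big\}. \tag{2.4}$$

This function is convex, and its gradient is $(\gamma+n/L)$-Lipschitz. For $0<\varepsilon\le1$, set

$$p=\lceil Lnh^{3/2}\rceil,\quad T=\lceil\delta^{-2}\rceil,\quad \omega=(\varepsilon/n)^{20},\quad d=\lceil Ch^{-1/2}\log(1/\omega)\rceil .$$

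**Algorithm 1.** Start with $x^0=0$ and $Y^0=e_1e_1^T$. For $k=0,1,\dots$:

1. Draw a fresh Gaussian $\Omega\in\mathbb R^{n\times p}$ and set $U=\operatorname{orth}(\rho(H-D_{x^k})\Omega)$.
2. Apply $T$ accelerated projected gradient steps to $M\mapsto f_{x^k}(UMU^T)$ on $\mathcal D_p$, with step size $1/(2n)$. Start from the projection of $U^TY^kU$ onto $\mathcal D_p$. If $M$ is the result, set $Y^{k+1}=UMU^T$.
3. Set $x^{k+1}=\operatorname{Proj}_{\mathcal B}\big(x^k-\frac nL\operatorname{diag}Y^{k+1}\big)$, which is the maximizer in (2.4).

The output $\hat X$ is the last $Y^k$, rescaled by a diagonal congruence to have unit diagonal. It is stored in factored form.

## 3 Convergence Analysis

### 3.1 Preliminary

We use two standard results.

*Rigidity* [20]. Let $\lambda_a^{\rm cl}$ be the point above which the semicircle law has mass $a/n$. W.h.p., the decreasingly ordered eigenvalues of $W$ satisfy, for all $a$,

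$$|\lambda_a-\lambda_a^{\rm cl}|\le n^{1/100-2/3}\min(a,n+1-a)^{-1/3}. \tag{3.1}$$

Consequently $\|W\|_2\le3$, and the increasingly ordered eigenvalues $\mu_a$ of $H$ satisfy

$$\mu_a\asymp\delta_0+(a/n)^{2/3},\qquad |\mu_a-\mu_b|\le C\big(\delta_0+(|a-b|/n)^{2/3}\big). \tag{3.2}$$

*Concentration* [21, Ch. 5]. Let $O$ be Haar distributed on $SO(n)$. If $\mathbb P(\mathcal A)\ge1/4$ and $t\ge1$, then

$$\mathbb P\big(\operatorname{dist}_F(O,\mathcal A)>C\sqrt{t/n}\big)\le e^{-t}. \tag{3.3}$$

We also use the usual beta tail bound. For a fixed unit vector $u$ and a fixed projector $\Pi$ of rank $\iota n$, with probability at least $1-e^{-t}$,

$$\big|\|\Pi Ou\|_2^2-\iota\big|\le C\big(\sqrt{\iota t/n}+t/n\big). \tag{3.4}$$

Throughout Section 3, we condition on eigenvalues $\Lambda$ satisfying (3.1) and write $W=O\Lambda O^T$ with $O$ Haar on $SO(n)$. Let $U_0$ contain the first $k_0=\lceil n^{0.475}\rceil$ columns of $O$. Put $\eta=n^{-0.02}$ and $R=H^{-1}\mathbf 1_{\{H>\eta\}}$.

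The next estimates are uniform, so they apply to vectors and matrices that depend on $W$.

**Lemma 3.1.** W.h.p., $O$ belongs to a set $\mathcal G$ on which the following statements hold.

(i) For every index interval $J$ and all $i,j$,
$$\Big|\frac n{\#J}\sum_{a\in J}O_{ia}^2-1\Big|\lesssim(\#J)^{-1/2},\qquad |W_{ii}-W_{jj}|\lesssim n^{-1/2}.$$

(ii) For all $w\in\mathbb R^n$ and all matrices $A,B$ of equal size with $n$ rows,
$$|\langle D_{w^\circ},AB^T\rangle|\lesssim\|w\|_\infty\big(\|H^{3/4}A\|_F\|B\|_F+\|A\|_F\|H^{3/4}B\|_F\big)+|w|\,\|AB^T\|_F .$$

(iii) If the rows of $V$ have norm at most $2/\sqrt n$ and $\|V\|_2^2+\|H^{1/2}V\|_F^2\le t$, then for all $w$ and $B$,
$$|\langle D_{w^\circ},BV^T\rangle|\lesssim|w|\,\|(H+t)^{1/2}B\|_F .$$

(iv) For every symmetric $\Gamma_0$ there is $w\in\{\pm1\}^n$ with $\langle D_{w^\circ},U_0\Gamma_0U_0^T\rangle\ge c\|\Gamma_0\|_F$.

(v) For all $w,w'\in[-1,1]^n$, we can write $U_0^TD_wRD_{w'}U_0=\alpha I+F$ with $|\alpha|\lesssim1$ and $\|F\|_F\lesssim1/\eta$.

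*Proof.* Part (i) follows from (3.4), applied to $O^T$, and from (3.3).

*Estimates for a coordinate set.* Fix a nonempty $\mathcal I\subset[n]$. Let $\Pi$ be its coordinate projector and $\iota=\#\mathcal I/n$. Write $O_{[k]}$ for the first $k$ columns of $O$. With probability at least $1/2$, for all $k\le k'$,

$$\|\Pi O_{[k]}\|_2^2\lesssim\iota+\frac kn,\qquad \|O_{[k]}^T(\Pi-\iota)O_{[k']}\|_2\lesssim\sqrt{\Big(\iota+\frac kn\Big)\frac{k'}n}. \tag{3.5}$$

To see this, take $1/4$-nets of the two unit spheres, of sizes at most $9^k$ and $9^{k'}$. Apply (3.4) with $t=3k\log n$ to each $u$ in the first net. This gives the first bound and controls $\langle(\Pi-\iota)Ou,Ou\rangle$.

For a unit $v\perp u$, the vector $Ov$ is conditionally uniform on the sphere orthogonal to $Ou$. Hence $|\langle(\Pi-\iota)Ou,Ov\rangle|\lesssim\|(\Pi-\iota)Ou\|_2\sqrt{k'/n}$, except with probability $n^{-3k'}$. Splitting each vector of the second net along $u$ and $u^\perp$ proves (3.5).

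Now apply (3.3) with $t=2\,\#\mathcal I\log n+\log^2n$ and take a union bound. W.h.p., for every $\mathcal I$ there is a matrix $O'$ satisfying (3.5) with $\|O-O'\|_F\lesssim\sqrt\iota$. The first bound in (3.5) then holds for $O$ itself, and

$$\|O^T\Pi O-O'^T\Pi O'\|_F\lesssim\sqrt\iota. \tag{3.6}$$

*Parts (ii) and (iii).* Write $A=\sum_jA_j$, where $A_j$ is the component along the eigenvectors with indices in $(2^{j-1},2^j]$. Decompose $B$ and $V$ likewise. By (3.2), $\sqrt{2^j/n}\,\|A_j\|_F\lesssim\|H^{3/4}A\|_F$. Summing (3.5) over pairs of bands and using (3.6) proves (ii) for the indicator vector of $\mathcal I$.

For (iii), put $t_j=t+(2^j/n)^{2/3}$. If $\iota\le t_j$, then

$$|\langle\Pi-\iota,B_jV^T\rangle|\le\|\Pi B_j\|_F\|\Pi V\|_F+2\iota\|B_j\|_F\lesssim\sqrt{\iota t_j}\,\|B_j\|_F .$$

If $\iota>t_j$, then (3.5) and (3.6) bound the same quantity by

$$O_*(\sqrt\iota)\,\|B_j\|_F\Big(\sum_{j'}\sqrt{2^{\max(j,j')}/n}\,\|V_{j'}\|_F+\|V\|_2\Big)\lesssim\sqrt{\iota t_j}\,\|B_j\|_F .$$

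Summing over $j$ proves (iii) for indicators.

For general $w$, write $w=\int_0^{\|w\|_\infty}(\mathbf 1_{\{w>u\}}-\mathbf 1_{\{w<-u\}})\,du$. The density $\iota_u$ of either level set is at most $\min(1,|w|^2/u^2)$, and it vanishes for $u>\sqrt n|w|$. Thus $\int\sqrt{\iota_u}\,du\lesssim|w|$, and both claims follow by integration.

*Part (iv).* This is a small-ball argument; compare [22, 23]. Write $U_0=Z(Z^TZ)^{-1/2}$, where $Z$ is Gaussian with rows $z_i^T$. W.h.p., the diagonal entries of $U_0\Gamma_0U_0^T$ are $z_i^T\Gamma'z_i/n$, with $\|\Gamma'\|_F\asymp\|\Gamma_0\|_F$.

By the Paley–Zygmund inequality, the event

$$|z_{2i}^T\Gamma'z_{2i}-z_{2i-1}^T\Gamma'z_{2i-1}|\ge\|\Gamma'\|_F$$

has probability at least $c$. These events form a class of VC dimension $O(k_0^2)=o(n)$. So w.h.p., for every $\Gamma'$, a constant fraction of them occur. The centered diagonal therefore has $\ell_1$ norm at least $c\|\Gamma_0\|_F$. Take $w$ to be its sign vector.

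*Part (v).* For fixed sign vectors, the matrix is a $(4/\eta)$-Lipschitz function of $O$ in the Frobenius norm. Its mean is scalar, by invariance under rotations of the first $k_0$ columns. Its expected Frobenius distance from the mean is at most $Ck_0/(\eta\sqrt n)$, by (3.3) applied entrywise. Using (3.3) with $t=3n$, its traceless part has Frobenius norm at most $C/\eta$ for all $4^n$ sign pairs. Bilinearity extends this to the cube.

Finally, apply (ii) with $B=U_0$ and $A=R^{1/2}A'$, where $\|A'\|_F=1$. Since $RU_0=0$, this gives $\|R^{1/2}D_wU_0\|_F\lesssim\sqrt{k_0}$. The Cauchy–Schwarz inequality now bounds the normalized trace $\alpha$. ∎

In the rest of Sections 3.1–3.3, we allow $0\le\gamma\le10n$ and write $(Y,x)$ for $(Y^*,x^*)$. Put $r=\min(n,\lceil n\delta^{3/2}\rceil)$. Then $1/r\le\delta_0$ and $\gamma/r\le C\delta$.

**Lemma 3.2.** On $\mathcal G$, every solution satisfies
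$$0\le\bar\xi\le2v^*\lesssim\delta,\qquad \gamma\|Y\|_2\le C,\qquad |x|^2\lesssim\delta .$$

*Proof.* Rescale the rows of $O_{[r]}/\sqrt r$ to norm $n^{-1/2}$. By Lemma 3.1(i), the scaling factors are $1+O_*(r^{-1/2})$. The resulting feasible point has objective $O_*(\mu_r+1/r+\gamma/r)=O_*(\delta)$.

By (2.2), $\bar\xi=\langle H,Y\rangle+\gamma\|Y\|_F^2$ and $\gamma Y=(D_\xi-H)_+$. Since $S_{ii}\ge0$, we have $\xi_i\le C$, and hence $\gamma\|Y\|_2\le C$. Writing $Y=VV^T$, we get

$$|x|^2\le|\xi|^2=\|(H+\gamma Y)V\|_F^2\le C\bar\xi .\qquad∎$$

### 3.2 Stability of Regular Solutions

**Definition 3.3.** A solution is *$\vartheta$-regular* if

$$\|x\|_\infty\le\vartheta s,\qquad \|Y\|_2\le\vartheta q,\qquad D_x\preceq\tfrac\vartheta2(H+g).$$

It is *regular* if this holds with $\vartheta=1$.

On $\mathcal G$, a regular solution satisfies

$$H\preceq2(H-D_x)+g\preceq2S+2g,\qquad \kappa\|Y\|_2\le2g. \tag{3.7}$$

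The last bound uses $\gamma Y=(\bar\xi+D_x-H)_+$. We first show that regularity forces quadratic growth, even when the objective is linear.

**Lemma 3.4.** Let $O\in\mathcal G$ and let $Y$ be regular. For $Y'\in\mathcal D_n$, put $\nu=\|\operatorname{diag}(Y'-Y)\|_1$. Then

$$\kappa\|Y'-Y\|_F^2\lesssim(1+\|Y'\|_2/q)\operatorname{Gap}(Y')+\nu^2 .$$

*Proof.* For $\gamma\ge1$, the left side is at most $4\operatorname{Gap}(Y')$. Assume $\gamma\le1$, so that $\delta\le2\delta_0$. Let $P$ be the spectral projector of $S$ for $[0,g]$.

*Step 1.* We show that every symmetric $\Gamma=P\Gamma P$ admits a sign vector $w$ with

$$\|\Gamma\|_F\lesssim|\langle D_{w^\circ},\Gamma\rangle|+s|\operatorname{tr}\Gamma|. \tag{3.8}$$

Let $N$ be an orthonormal basis of $\operatorname{Range}(P)$, and write $\Gamma=N\hat\Gamma N^T$ with $\|\Gamma\|_F=1$. By (3.7), $N^THN\preceq4g$. By (3.2), $N$ therefore has $\tilde O(1/\delta_0)$ columns, and $\|\Gamma\|_*=\tilde O(\delta_0^{-1/2})$.

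Split $N=N_0+N_1+N_2$, where $N_0=U_0U_0^TN$ and $N_2=RHN$. We have $\mu_{k_0}\asymp n^{-0.35}$. Also $HN-D_xN=(S-\gamma Y+\bar\xi)N$ has norm $\tilde O(\delta_0)$. It follows that

$$\|N-N_0\|_2=\tilde O(n^{-0.025}),\qquad \|N_2\|_2=\tilde O(\sqrt{\delta_0}/\eta),$$
$$\|N_2-RD_xN_0\|_2=\tilde O(n^{-0.005}\sqrt{\delta_0}).$$

In particular, $\Gamma_0=U_0^T\Gamma U_0$ has Frobenius norm $1-o(1)$. Choose $w$ for $\Gamma_0$ from Lemma 3.1(iv), and abbreviate $D=D_{w^\circ}$. Then

$$\begin{aligned}\langle D,\Gamma\rangle={}&\langle D,U_0\Gamma_0U_0^T\rangle+\langle D,N_1\hat\Gamma(2N_0+N_1)^T\rangle\\&+\langle D,(2N_1+N_2)\hat\Gamma N_2^T\rangle+2\langle D,N_0\hat\Gamma N_2^T\rangle .\end{aligned}$$

We bound the four terms in order.

- The first is at least $c$.
- For the second, factor $\hat\Gamma$ into two matrices of squared Frobenius norm $\|\Gamma\|_*$. Since $\|H^{3/4}N_i\|_2\le2\eta^{1/4}\sqrt g$ for $i=0,1$, Lemma 3.1(ii) gives $O_*(\eta^{1/4}\sqrt g\,\|\Gamma\|_*+\|N_1\|_2)=o(1)$.
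- The third is at most $C\|\Gamma\|_*\|N-N_0\|_2\|N_2\|_2=o(1)$ in absolute value.
- The fourth equals $2\operatorname{tr}(U_0^TD_xRDU_0\Gamma_0)+o(1)$. By Lemma 3.1(v), this is $O_*(s|\operatorname{tr}\Gamma_0|)+o(1)$. Moreover, $s|\operatorname{tr}\Gamma_0-\operatorname{tr}\Gamma|\le s\|\Gamma\|_*\|N-N_0\|_2^2=o(1)$.

This proves (3.8).

*Step 2.* Suppose first that $\|Y'\|_2\le2q$, and put $E=\langle S,Y'\rangle$. We show that $\|Y'-Y\|_F^2\lesssim E+\nu^2$. The left side is at most $3q$, so we may assume $E\le q$.

Write $Y'=VV^T$ and set $B=(I-P)V$ and $B'=(I+P)V$. By (3.7),

$$\|B\|_F^2\le E/g,\quad \|H^{1/2}B\|_F^2\le4E,\quad \|H^{1/2}B'\|_F^2\le Cg,\quad \|B'\|_2^2\le8q .$$

Let $\Gamma=PY'P-Y$. Then $Y'-Y-\Gamma$ is the symmetric part of $BB'^T$, and $\|BB'^T\|_F\lesssim\sqrt E$. Lemma 3.1(ii) gives $|\langle D_{w^\circ},\Gamma\rangle|\lesssim\nu+\sqrt E$ for every sign vector $w$. Also, $s|\operatorname{tr}\Gamma|\le sE/g\le\sqrt E$. Now (3.8) proves the claim.

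If $\|Y'\|_2>2q$, apply the claim to $Y+\theta(Y'-Y)$ with $\theta=q/\|Y'\|_2$. ∎

**Lemma 3.5.** Let $O,O'\in\mathcal G$ have regular solutions $(Y,x)$ and $(Y',x')$ for the same $\gamma$. Then

$$|x'-x|+\sqrt\kappa\,\|O'^TY'O'-O^TYO\|_F\lesssim\sqrt q\,\|O'-O\|_F, \tag{3.9}$$

$$|x'-x|+\kappa\|Y'-Y\|_F\lesssim\|W'-W\|_F. \tag{3.10}$$

*Proof.* Put $Q=O'O^T$ and $t=\|Q-I\|_F$. Let $Y''=Q^TY'Q$, $S''=Q^TS'Q$, $D''=Q^TD_{x'}Q$ and $\Delta=Y''-Y$. Subtracting the two optimality conditions gives

$$E:=\langle S,Y''\rangle+\langle S'',Y\rangle+\gamma\|\Delta\|_F^2=\langle D''-D_x,\Delta\rangle. \tag{3.11}$$

Set $\bar E=E+qt^2$, and write $Y=VV^T$ and $Y'=V'V'^T$. The matrix $B=(Q^T-I)V'$ satisfies $\|B\|_F\le\sqrt q\,t$. Hence $\|\operatorname{diag}\Delta\|_1\le2\sqrt q\,t$. Lemma 3.4 and (3.7) yield

$$\kappa\|\Delta\|_F^2\lesssim\bar E,\qquad \|H^{1/2}\Delta\|_F^2\le2qE+2g\|\Delta\|_F^2\lesssim g\bar E .$$

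Since $SV=0$, we have

$$D_{\xi'-\xi}V=\gamma\Delta V-S''V-(D''-D_{x'})V .$$

Use $\|S''\|_2\lesssim1$, $\gamma\|Y\|_2\le C$ and $\|D''-D_{x'}\|_F\le2st$. All rows of $V$ have norm $n^{-1/2}$, so $|x'-x|\le|\xi'-\xi|\lesssim\sqrt{\bar E}$.

We now split the right side of (3.11) into two parts. In terms of rows, $\Delta_{ii}=2\langle V'_i,B_i\rangle+\|B_i\|_2^2$. Therefore

$$|\langle D_{x'}-D_x,\Delta\rangle|\le2|x'-x|\,\|B\|_F+2s\|B\|_F^2\lesssim t\sqrt{q\bar E}.$$

For the other part, $D''-D_{x'}=(Q^T-I)D_{x'}+D''(I-Q^T)$. Thus

$$|\langle D''-D_{x'},\Delta\rangle|\le t\big(\|D_{x'}\Delta\|_F+\|D_{x'}Q\Delta\|_F\big).$$

Apply Lemma 3.1(ii) with $w_i=(x_i')^2$, once for $O$ and once for $O'$. By Lemma 3.2, $\bar w+|w|\lesssim s\sqrt\delta$. Each of the two squared norms is therefore

$$O_*\big(s\sqrt\delta\,\|\Delta\|_F^2+s^2\|\Delta\|_F\|H^{1/2}\Delta\|_F\big)\lesssim\big(s\sqrt\delta/\kappa+s^2\sqrt{g/\kappa}\big)\bar E\lesssim q\bar E .$$

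Together these bounds give $\bar E\lesssim t\sqrt{q\bar E}$. Hence $\bar E\lesssim qt^2$, which proves (3.9).

For (3.10), do not rotate, and take $\Delta=Y'-Y$. Its diagonal vanishes, so

$$E:=\langle S,Y'\rangle+\langle S',Y\rangle+\gamma\|\Delta\|_F^2=\langle H-H',\Delta\rangle .$$

Lemma 3.4 gives $\kappa\|\Delta\|_F+\sqrt E\lesssim\|H-H'\|_F$. The bound on $x'-x$ follows from $D_{\xi'-\xi}V=(H'-H+\gamma\Delta-S')V$. ∎

### 3.3 Regularity of the Random Solution

Regularity makes the solution Lipschitz in $O$. Concentration and symmetry then improve the regularity bounds, which allows us to decrease $\gamma$ in small steps.

**Theorem 3.6.** W.h.p., for every $\gamma\in[0,10n]$, problem (2.1) with GOE data has a unique solution, and this solution is regular.

*Proof.* For $\gamma>0$ the solution is unique. Let $\mathcal R_\gamma$ be the set of $O\in\mathcal G$ for which it is regular. Steps 1–3 prove the following claim, uniformly in $\gamma$:

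> If $\mathbb P(\mathcal R_\gamma)\ge0.99$, then the solution is $\frac12$-regular on $\mathcal R_\gamma$, outside a set of superpolynomially small probability.

All bounds in these steps are understood on $\mathcal R_\gamma$, outside such a set. We use (3.3) with sets $\mathcal A\subset\mathcal R_\gamma$, so that Lemma 3.5 applies to $O$ and a nearby point of $\mathcal A$.

*Step 1: the multipliers.* By invariance under signed row permutations, $x_i-x_j$ has a symmetric law. Thus $\mathcal A=\mathcal R_\gamma\cap\{x_i\le x_j\}$ has probability at least $0.49$. By (3.3) with $t=\log^2n$, and by (3.9), we get $x_i-x_j\lesssim\sqrt q$. Since $\bar x=0$,

$$\|x\|_\infty\lesssim\sqrt q=L^{-1/2}s. \tag{3.12}$$

*Step 2: entries in the eigenbasis.* Put $\mathsf D=O^TD_xO$ and $\mathsf Y=O^TYO$. Let $u,v$ be unit vectors, and let $O,O'\in\mathcal R_\gamma$ with $\|O'u\|_\infty\lesssim n^{-1/2}$. Then (3.9) gives

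$$|u^T(\mathsf D-\mathsf D')v|\le2s\|O-O'\|_F+\|x-x'\|_2\|O'u\|_\infty\lesssim s\|O-O'\|_F. \tag{3.13}$$

By Lemma 3.1(i), this applies to coordinate vectors. It follows from (3.3), (3.9) and (3.13) that every entry of $\mathsf D$ and $\mathsf Y$ is within $\delta_0$ of its median. The off-diagonal entries have median zero, since changing the signs of two columns of $O$ preserves $W$.

For the diagonal entries, take $a,b$ in an interval $J$ of $r$ indices. Obtain $O'$ by exchanging columns $a,b$ and changing one sign. Then $O'$ is Haar distributed, and $\|W'-W\|_F\le C\delta$ by (3.2). When both matrices lie in $\mathcal R_\gamma$, (3.10) and Lemma 3.1(i) give

$$|\mathsf D'_{aa}-\mathsf D_{bb}|\lesssim\delta,\qquad |\mathsf Y'_{aa}-\mathsf Y_{bb}|\lesssim\delta/\kappa\le\delta_0 .$$

With probability at least $0.9$, these bounds hold and all four entries are within $\delta_0$ of their medians. Hence the medians within $J$ differ by $O_*(\delta)$ for $\mathsf D$ and by $O_*(\delta_0)$ for $\mathsf Y$.

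The averages over $J$ are also small. By Lemma 3.1(i) and $\bar x=0$,

$$\Big|\frac1r\sum_{a\in J}\mathsf D_{aa}\Big|\lesssim\frac{|x|}{\sqrt r}\lesssim\delta,\qquad 0\le\frac1r\sum_{a\in J}\mathsf Y_{aa}\le\frac1r\le\delta_0 .$$

Thus all entries of $\mathsf D$ are $O_*(\delta)$, and all entries of $\mathsf Y$ are $O_*(\delta_0)$.

*Step 3: operator norms.* Fix unit vectors $u,v$. Multiply the columns of $O$ by uniform random signs with product one. This preserves the law of $O$ and the absolute values of the entries of $\mathsf D$.

The diagonal contribution to $u^T\mathsf Dv$ is at most $\max|\mathsf D_{ab}|$ in absolute value. The signs are four-wise independent, so the off-diagonal contribution has conditional second moment at most $2\max|\mathsf D_{ab}|^2$. The same holds for $\mathsf Y$. Consequently the set

$$\mathcal A_{u,v}=\big\{O\in\mathcal R_\gamma:\ |u^T\mathsf Dv|\lesssim\delta,\ |u^T\mathsf Yv|\lesssim\delta_0,\ \|Ou\|_\infty\lesssim n^{-1/2}\big\}$$

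has probability at least $1/2$.

Apply (3.3) with $t=5k+\log^2n$ to each pair $u,v$ in a $1/4$-net of the unit sphere of the first $k$ coordinates. By (3.9) and (3.13), the leading $k\times k$ blocks satisfy, for all $k$,

$$\|\mathsf D_{[k]}\|_2\lesssim\delta+s\sqrt{k/n},\qquad \|\mathsf Y_{[k]}\|_2\lesssim\delta_0+\sqrt{qk/(\kappa n)} .$$

Summing the first bound over dyadic bands gives, for every $z$,

$$z^TD_xz\lesssim\delta\|z\|_2^2+s\|z\|_2\|H^{1/2}z\|_2\lesssim L^{-1/2}z^T(H+g)z. \tag{3.14}$$

Now let $z$ be a unit top eigenvector of $Y$. Since $Sz=0$, (3.7) gives $z^THz\le2g$. At least half of its squared norm therefore lies in the first $k=\min(n,\lceil Cng^{3/2}\rceil)$ eigenvectors of $H$. Hence

$$\|Y\|_2\le2\|\mathsf Y_{[k]}\|_2\lesssim\delta_0+\tilde O(\delta_0^{5/4})\lesssim q/L. \tag{3.15}$$

For large $C_0$, (3.12), (3.14) and (3.15) prove the claim.

*Step 4: continuation.* At $\gamma=10n$, the solution is

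$$Y=I/n+(W-\operatorname{Diag}(\operatorname{diag}W))/\gamma ,$$

with $S=0$ and $x=-(\operatorname{diag}W)^\circ$. It is $\frac12$-regular on $\mathcal G$.

Suppose $Y$ is $\frac12$-regular at $\gamma$. Let $Y'$ be any solution at $\gamma'$, where $|\gamma'-\gamma|\le n^{-10}$. Comparing the two objectives gives $\operatorname{Gap}(Y')\le n^{-10}\|Y'-Y\|_F$. Lemma 3.4 then gives $\|Y'-Y\|_F\le n^{-9}$. The formula after (2.2) gives $\|x'-x\|_\infty\le Cn^{-7}$. Thus $Y'$ is regular.

Alternate this observation with the claim along a grid of spacing $n^{-10}$ in $(0,10n]$. There are polynomially many steps, so the total exceptional probability remains superpolynomially small. A final use of the observation covers all remaining $\gamma$, including zero. Uniqueness at zero follows from Lemma 3.4. ∎

### 3.4 Convergence of the Filtered Proximal Method

We restore the notation $(Y^*,x^*)$. Assume that $\gamma\le n^{9/10}$, that $O\in\mathcal G$, and that the solution is regular. The next lemma holds throughout $\mathcal B$, so the iterates need no separate probabilistic analysis.

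**Lemma 3.7.** Let $x\in\mathcal B$ and $A=H-D_x$. Then $A$ has at most $p/2-1$ eigenvalues in $(-\infty,2h]$. If $P$ is its spectral projector for $(-\infty,h]$, there is $\tilde Y=P\tilde YP\in\mathcal D_n$ with

$$f_x(\tilde Y)+\kappa\|\tilde Y-Y^*\|_F^2\le v^*-c|x-x^*|^2. \tag{3.16}$$

*Proof.* If $\|B\|_F\le1$ and $\|B\|_2^2\le4q$, Lemma 3.1(ii) gives

$$\langle A,BB^T\rangle\ge\tfrac12\langle H,BB^T\rangle-O_*(s^2). \tag{3.17}$$

Suppose $A$ has $m\ge1/\delta_0$ eigenvalues at most $2h$. Apply (3.17) to their eigenvectors divided by $\sqrt m$. By Ky Fan's principle, $\frac1m\sum_{a\le m}\mu_a\le5h$. Thus $m\le Cnh^{3/2}$, which proves the first assertion.

*A descent candidate.* Put $e=x-x^*$, so that $\bar e=0$ and $\|e\|_\infty\le3s$. Write $Y^*=VV^T$ and define

$$\hat V=\frac{(I+\theta D_e)V}{\sqrt{1+\theta^2|e|^2}},\qquad \hat Y=\hat V\hat V^T\in\mathcal D_n .$$

Since $SV=0$, $\|S\|_2\le C$ and $\gamma\|Y^*\|_2\le C$, we have $\operatorname{Gap}(\hat Y)\le C\theta^2|e|^2$. Direct expansion gives $\langle D_e,\hat Y\rangle\ge\frac32\theta|e|^2$. For a small absolute $\theta>0$, we obtain

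$$\mathcal L(\hat Y,x)\le v^*-\theta|e|^2,\qquad |\langle D_w,\hat Y\rangle|\le|w||e|\quad\text{if }\bar w=0. \tag{3.18}$$

*Projection onto the low eigenspace.* Set

$$B=(I-P)\hat V,\quad \beta=\|B\|_F^2,\quad a=\langle A,BB^T\rangle\ge h\beta,\quad E=\|(H+h)^{1/2}B\|_F^2 .$$

Apply (3.17) to $P\hat V$. This gives $a=\langle A,\hat Y\rangle-\langle A,P\hat YP\rangle\lesssim\delta+s^2$, so $\beta\lesssim L^{-2}$.

Let $\tilde Y=P\hat YP/(1-\beta)$. Projection does not increase the Frobenius norm. Also $\langle A,\hat Y\rangle\le v^*\lesssim\delta$ and $\gamma\|\hat Y\|_F^2\lesssim\delta$. Therefore

$$\mathcal L(\tilde Y,x)\le\mathcal L(\hat Y,x)-a+O_*(\beta\delta)\le v^*-\theta|e|^2-a/2. \tag{3.19}$$

Let $\bar w=0$ and $\|w\|_\infty\le4s$. Since $\|B\|_2^2\le4q$, Lemma 3.1(ii) gives

$$|\langle D_w,BB^T\rangle|\lesssim\frac s{\sqrt h}E+|w|\sqrt{qE/h}\lesssim\frac{E+|w|^2}L. \tag{3.20}$$

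By (3.7), $E\le4a+2\langle D_e,BB^T\rangle$. Taking $w=e$ in (3.20), we get

$$a\ge E/5-O_*(|e|^2/L). \tag{3.21}$$

Lemma 3.1(iii) applies to $\hat V$ with $t=h$, and yields $|\langle D_w,B\hat V^T\rangle|\lesssim|w|\sqrt E$. Expanding $P\hat YP=(\hat V-B)(\hat V-B)^T$, and using (3.18) and (3.20),

$$|\langle D_w,\tilde Y\rangle|\lesssim|w|\big(|e|+\sqrt E\big)+(E+|w|^2)/L .$$

Substitute $z=x+w$ in (2.4) and maximize over $|w|$. Together with (3.19) and (3.21), this gives

$$f_x(\tilde Y)\le v^*-\theta|e|^2-E/10+O_*\big((|e|^2+E)/L\big).$$

Finally, (3.7) gives

$$\kappa\|\tilde Y-Y^*\|_F^2\le C\kappa\|Y^*\|_2(|e|^2+\beta)\lesssim(|e|^2+E)/L .$$

The last two displays prove (3.16). ∎

**Theorem 3.8.** Let $W$ be a GOE matrix, $0\le\gamma\le n^{9/10}$ and $0<\varepsilon\le1$. For large $n$, with probability at least $1-1/n$, Algorithm 1 returns a feasible $\hat X$ with $\|\hat X-X^*\|_F\le\varepsilon$ after $K=\lceil CL\log(n/\varepsilon)\rceil$ iterations. Moreover, $\|x^K-x^*\|_2\le\varepsilon$.

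*Proof.* By Theorem 3.6 and Lemmas 3.7 and 2.1, we may assume that the solution is regular and that all $K$ subspace extractions succeed.

At iteration $k$, project the matrix $\tilde Y$ of Lemma 3.7 onto $\operatorname{Range}(U)$ and normalize its trace. The resulting $Y^\sharp$ satisfies $\|Y^\sharp-\tilde Y\|_*\le C\omega$. The function $f_{x^k}$ is $n$-Lipschitz in the nuclear norm on $\mathcal D_n$.

For a convex function with $\ell$-Lipschitz gradient, $T$ accelerated projected gradient steps from $M_0$ give $f(M_T)\le f(M)+2\ell\|M-M_0\|_F^2/T^2$ for every feasible $M$ [24]. Here $\ell=2n$ and $n/T^2\le\kappa\delta^{3/2}$. Compare with $Y^\sharp$ and use (3.16). With $e^k=x^k-x^*$, we obtain

$$f_{x^k}(Y^{k+1})\le v^*-c|e^k|^2+\zeta_k,\qquad \zeta_k:=C\big(\kappa\delta^{3/2}\|Y^k-Y^*\|_F^2+n\omega\big).$$

Strong concavity in (2.4) gives, for every $z\in\mathcal B$,

$$f_{x^k}(Y^{k+1})\ge\mathcal L(Y^{k+1},z)-\tfrac L2|z-x^k|^2+\tfrac L2|z-x^{k+1}|^2 .$$

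Taking $z=x^*$ yields

$$\operatorname{Gap}(Y^{k+1})+\tfrac L2|e^{k+1}|^2\le\big(\tfrac L2-c\big)|e^k|^2+\zeta_k. \tag{3.22}$$

Next let $w$ be the sign vector of $\operatorname{diag}Y^{k+1}-\mathbf 1/n$, and let $\nu\le2$ be the $\ell_1$ norm of this residual. The point $z=x^*-(s\nu/4)w^\circ$ lies in $\mathcal B$. It gives

$$s\nu^2/4\le L|e^k|^2+Ls^2\nu^2/16+\zeta_k .$$

Since $Ls=o(1)$, we have $s\nu^2\le8(L|e^k|^2+\zeta_k)$.

If $\gamma\le1$, insert this bound and (3.22) into Lemma 3.4. If $\gamma\ge1$, use $\kappa\|Y^{k+1}-Y^*\|_F^2\le4\operatorname{Gap}(Y^{k+1})$ and $\delta^{3/2}\le2n^{-0.06}$. In both cases,

$$\zeta_{k+1}\le n^{-1/20}\big(L|e^k|^2+\zeta_k\big)+Cn\omega .$$

Hence $\Phi_k=\frac L2|e^k|^2+2\zeta_k$ satisfies

$$\Phi_{k+1}\le(1-c/L)\Phi_k+Cn\omega,\qquad \Phi_0\le Cn .$$

After $K$ iterations, $\Phi_K\le n^2\omega$. This bounds $e^K$ and gives $\|Y^K-Y^*\|_F^2\le n^3\omega$. Every entry of $nY^K$ is then within $\varepsilon n^{-7}$ of the corresponding entry of $X^*$. Rescaling the diagonal changes each entry by $O(\varepsilon n^{-7})$, which completes the proof. ∎

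## 4 Computational Cost

### 4.1 Implementation and Operation Count

We count exact real arithmetic operations and charge $O(p^3)$ for an EVD of order $p$. Fast matrix multiplication is not used.

**Theorem 4.1.** In the setting of Theorem 3.8, Algorithm 1 uses $\tilde O(n\delta\log^2(2/\varepsilon))$ products with $W$ and $\tilde O(n^3\delta\log^2(2/\varepsilon))$ operations. Apart from $W$, it stores $\tilde O(n^2\delta^{3/2})$ numbers.

*Proof.* The Chebyshev recurrence and the formation of $U^THU$ take $(d+1)p=\tilde O(n\delta\log(2/\varepsilon))$ products per iteration. Each product costs $O(n^2)$ operations.

An inner step forms $\operatorname{diag}(UMU^T)$, projects onto $\mathcal B$ by sorting, forms $U^TD_zU$, and projects onto $\mathcal D_p$. It costs $O(np^2+n\log n)$ operations and does not use $W$. The $T$ inner steps thus cost $\tilde O(\delta^{-2}\cdot n^3\delta^3)=\tilde O(n^3\delta)$. Orthogonalization and the warm start cost $O(np^2)$.

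Multiplying by $K$ gives both counts. Only a constant number of $n\times p$ arrays is kept. ∎

### 4.2 A Matching Lower Bound

**Theorem 4.2.** Let $W$ be a GOE matrix and $0\le\gamma\le n^{9/10}$. Consider an adaptive randomized algorithm that accesses $W$ only through at most $n\delta/L^4$ matrix-vector products. The probability that its output satisfies $\|\hat X-X^*\|_F\le1$ tends to zero.

*Proof.* We first turn a successful output into many directions near the spectral edge. Put

$$k=\lfloor\kappa/(2g)\rfloor\asymp n\delta^{3/2}/L^3,\qquad \mathcal K=\{Y\in\mathcal D_n:Y\preceq I/k\}.$$

By Theorem 3.6 and (3.7), $Y^*\in\mathcal K$ w.h.p. Let $\hat Y$ be the Frobenius projection of $\hat X/n$ onto $\mathcal K$. On success,

$$\langle H,\hat Y\rangle\le v^*+\|H\|_F/n\lesssim\delta .$$

The extreme points of $\mathcal K$ are the matrices $\Pi/k$, where $\Pi$ is a rank-$k$ projector. Without further queries, sample $\Pi$ with $\mathbb E\,\Pi/k=\hat Y$. Since $H\succeq0$, Markov's inequality gives

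$$\langle H,\Pi\rangle\le kL\delta \tag{4.1}$$

on success, except with probability $o(1)$.

It remains to show that (4.1) has probability $o(1)$. Append a basis of $\operatorname{Range}(\Pi)$ to the queries. We may take all queries to be orthonormal, and pad their number to $m=\lfloor2n\delta/L^4\rfloor$.

Let $W_\perp$ be the compression of $W$ to their orthogonal complement, in a basis determined by the queries. It has the law of $\sqrt{1-m/n}$ times a GOE matrix of order $n-m$. This follows by induction: by orthogonal invariance, each new query reveals one row and column of the remaining Gaussian block and leaves its complement independent.

Let $\tau=2L\delta$ and $\varphi(t)=(t-2+\tau)_+$. Choose an orthonormal basis containing a basis of $\operatorname{Range}(\Pi)$ and an eigenbasis of $W_\perp$. Jensen's inequality, applied to each basis vector, gives

$$\langle W-2+\tau,\Pi\rangle\le\operatorname{tr}\varphi(W)-\operatorname{tr}\varphi(W_\perp). \tag{4.2}$$

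Under (4.1), the left side is at least $k\tau/2$.

Now apply rigidity to both matrices. Only indices $a\le Cn\tau^{3/2}$ contribute to $\operatorname{tr}\varphi(W)$. For these indices,

$$\lambda_a(W)-\lambda_a(W_\perp)\le C\big(m/n+n^{1/100-2/3}a^{-1/3}\big).$$

The right side of (4.2) is therefore at most $C(m\tau^{3/2}+n^{1/100}\tau)$. We would obtain

$$k\le C\big(m\sqrt\tau+n^{1/100}\big)\le C\big(kL^{-1/2}+n^{1/100}\big)=o(k),$$

a contradiction. ∎

## 5 Conclusion

For GOE data and $0\le\gamma\le n^{9/10}$, solving (1.1) to inverse-polynomial accuracy takes $n^{3/5}(1+\gamma)^{2/5}$ matrix-vector products, up to logarithmic factors. Polynomial-filtered subspace extraction attains this bound, including in the nonsmooth Max-Cut case. The block size, spectral separation and conditioning that the method needs are all consequences of the random model.

The result is asymptotic. Its logarithmic factors are not optimized, and we report no numerical experiments. The proof uses orthogonal invariance, so it does not cover the uniformly distributed entries tested in [1] or sparse random graphs. Those extensions and a finite-precision analysis remain open.
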